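\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}

\title{Loop Equations and Positivity for Symmetric\\ Double-Well Matrix Models:\\ The Degree Needed to Tell Odd from Even}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Br\'ezin and Deo found that the large $N$ equations of a symmetric two-cut Hermitian matrix model give the smoothed correlator only up to a constant $C$, whose true value depends on the parity of $N$. We ask how far this can be improved by imposing all exact finite $N$ loop equations, and the positivity of all squares, up to degree $D$ in the matrix elements. For every even polynomial potential with a regular two-cut density, a degree of order $N$ is necessary and sufficient to determine $\langle(\Tr M)^2\rangle$, which fixes $C$. For $1\ll D\le cN/\log N$, the constants realised by $Z_2$ symmetric solutions form exactly an explicit half-line, the same for even and odd $N$. These solutions are built from gases with a possibly non-integer number of eigenvalues in each well.
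\end{abstract}

\section{Introduction}

Loop equations are among the few tools which apply to every matrix model, solvable or not. When the eigenvalues of an $N\times N$ Hermitian matrix fill one interval, the smoothed two-point correlator at large $N$ depends only on the end points \cite{AJM,BZ}. For a symmetric double well, with support $[-b,-a]\cup[a,b]$, Br\'ezin and Deo \cite{BD} found that the large $N$ equations leave one constant $C$ free. Orthogonal polynomials give $C=\pm ab$ according to the parity of $N$ \cite{Deo,KF,BD}, while the loop equation treatment of ref.~\cite{AA} had produced a third value. Bonnet, David and Eynard \cite{BDE} explained the discrepancy: the number of eigenvalues in a well is an integer, and one must sum over it. This is now a theorem \cite{P,S,BG}. The explanation goes back to the integral, however. It does not say whether the loop equations, suitably strengthened, could have found the answer.

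The natural strengthening is the matrix bootstrap \cite{AK,Lin,KZ}, which adds the requirement that squares have non-negative averages. At $N=\infty$, Kazakov and Zheng \cite{KZ} showed that positivity selects the solutions with a positive density on the real axis, so the fillings of the wells remain free. At finite $N$, Eynard \cite{Ey} identified the solutions of the full set of equations, without positivity, with combinations of contour integrals. Finite $N$ positivity bounds of low degree were computed in ref.~\cite{LT}. We know of no earlier bound, in either direction, on how the degree must grow with $N$.

Here we give such bounds for even polynomial potentials with a regular two-cut density. Degree $cN$ does not determine $\langle(\Tr M)^2\rangle$, and a larger multiple of $N$ determines it with exponential accuracy. Up to degree $cN/\log N$, the only improvement on ref.~\cite{BD} which the method can make is one inequality, $C\ge C_0$, even if the $Z_2$ symmetry is imposed. In particular it cannot tell odd $N$ from even $N$. To show this we construct exact positive solutions which, for odd $N$, have $N/2$ eigenvalues in each well. The model for this phenomenon is Grigoriev's theorem \cite{Gr} that sums of squares of low degree cannot show that a sum of $N$ signs, $N$ odd, is non-zero. See ref.~\cite{KY} for related bounds on ranks of matrices. The new difficulty is to satisfy the loop equations of an interacting gas at the same time.

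Section 2 fixes the notation and states the results. Section 3 treats the simplest spurious solutions, obtained by tilting the double well. Section 4 constructs approximate solutions with fractional fillings and computes their correlator. In section 5 they are shown to be positive and are made exact. Section 6 uses orthogonal polynomials to show that linear degree suffices. Two estimates are left to the appendices.

\section{Notation, Conventions}

Let $V$ be an even real polynomial with $V'(x)=\sum_{l\le\nu}v_lx^l$ and $v_\nu>0$. Brackets $\langle\cdot\rangle$ denote the average with weight $\exp(-N\Tr V(M))$. The eigenvalues, in random order, have a density proportional to $\Delta(x)^2\prod_ie^{-NV(x_i)}$, where $\Delta$ is the Vandermonde determinant.

We assume that the limiting density $\bar\rho$ has support $S=[-b,-a]\cup[a,b]$ with $0<a<b$. Its resolvent $G$ satisfies
\begin{equation}
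2G(z)=V'(z)-P(z)\sqrt{\sigma(z)},\qquad \sigma(z)=(z^2-a^2)(z^2-b^2),
\end{equation}
where $P$ is a polynomial and $\sqrt\sigma\sim z^2$ at infinity. Put
\begin{equation}
U(z)=\int\log|z-x|\,\bar\rho(x)dx,\qquad \phi(z)=2U(z)-\re V(z)-\ell,
\end{equation}
with $\ell$ chosen so that $\phi=0$ on $S$. We also assume \emph{regularity}: $P$ has no zero on $S$, and $\phi<0$ on $\mathbb R\setminus S$. An example is $V=x^4/4-gx^2/2$ with $g>2$. The letters $c$ and $B$ denote positive constants which depend only on $V$ and may change from line to line.

A \emph{solution of degree $D$} is a linear functional $L$ on the real polynomials of degree at most $D$ in the $N^2$ real coordinates of $M$, such that $L[1]=1$ and
\begin{align}
L[\partial_\alpha F-NF\,\partial_\alpha\Tr V]&=0&&(\deg F\le D-\nu,\ \text{every coordinate }\alpha),\label{SD}\\
L[F^2]&\ge0&&(\deg F\le D/2).\label{pos}
\end{align}
This includes all multi-trace loop equations and all finite $N$ trace identities up to degree $D$. The true average is a solution of every degree. We call $L$ \emph{symmetric} if it is invariant under unitary conjugation and under $M\to-M$.

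In resolvent form, the correlator of ref.~\cite{BD} is
\begin{equation}\label{GC}
G_C(z,\zeta)=\frac1{2(z-\zeta)^2}\left[\frac{(z\zeta-a^2)(z\zeta-b^2)}{\sqrt{\sigma(z)}\sqrt{\sigma(\zeta)}}-1\right]+\frac{C}{2\sqrt{\sigma(z)}\sqrt{\sigma(\zeta)}}.
\end{equation}
A sequence of solutions $L_N$, with degrees tending to infinity, \emph{has constant $C$} if for all fixed polynomials $f,g$ we have $L_N[\Tr f]/N\to\int f\bar\rho$ and
\begin{equation}\label{hasC}
L_N[\Tr f\,\Tr g]-L_N[\Tr f]\,L_N[\Tr g]\to\oint\!\!\oint f(z)g(\zeta)G_C(z,\zeta)\frac{dz\,d\zeta}{(2\pi i)^2},
\end{equation}
the contours surrounding $S$. For $f=g=x$ the limit is $(a^2+b^2)/4+C/2$. With this sign convention the true constant is $-ab$ for even $N$ and $ab$ for odd $N$ \cite[eq.~(3.26)]{BDE}. Define
\begin{equation}\label{C0}
\Omega=\pi\Big/\int_a^b\frac{dx}{\sqrt{|\sigma(x)|}},\qquad
C_0=-\frac\Omega\pi\int_a^b\frac{x^2\,dx}{\sqrt{|\sigma(x)|}}.
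\end{equation}
By the \emph{period} of a function we mean its integral $\oint dz/2\pi i$ around the right well. Thus $\omega=\Omega/\sqrt\sigma$ has period one.

Under the above assumptions on $V$ we shall prove the following.

\begin{theorem}
There is $c>0$ such that, for every $A$ and all sufficiently large $N$, some symmetric solution of degree $\lfloor cN\rfloor$ has $L[(\Tr M)^2]\ge A$.
\end{theorem}

\begin{theorem}
There is $c>0$ such that every $C\ge C_0$ is the constant of a sequence of symmetric solutions $L_N$ of degree $\lfloor cN/\log N\rfloor$, defined for all sufficiently large $N$, even and odd. No sequence of solutions with degrees tending to infinity has a constant $C<C_0$.
\end{theorem}

\begin{theorem}
There is $\Lambda$ such that, for all sufficiently large $N$, every solution of degree at least $\Lambda N$ satisfies $|L[(\Tr M)^2]-\langle(\Tr M)^2\rangle|\le e^{-N}$.
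\end{theorem}

To construct solutions it is enough to work with eigenvalues. Write $t_k=\Tr M^k$, with $t_0=N$, and for $k\ge0$ let
\begin{equation}
\cL_kF=\Big(\sum_{j=0}^{k-1}t_jt_{k-1-j}-N\sum_lv_lt_{k+l}\Big)F+\sum_{l\ge1}l\,t_{l+k-1}\frac{\partial F}{\partial t_l}.
\end{equation}
Equivalently,
\begin{equation}\label{total}
\Delta^2\cL_kF=\sum_i\big(\partial_i-NV'(x_i)\big)(x_i^kF\Delta^2),
\end{equation}
from which $[\cL_k,\cL_l]=(l-k)\cL_{k+l-1}$. Let $\Sym$ be the average over permutations of $x_1,\dots,x_N$. Suppose that a functional on symmetric polynomials satisfies $L[1]=1$ and
\begin{equation}\label{inv}
L[\cL_kF]=0\quad(k+\nu+\deg F\le D),\qquad L[\Sym f^2]\ge0\quad(\deg f\le D/2),
\end{equation}
where $f$ need not be symmetric. Extend it to polynomials in $M$ by averaging them over the unitary group. The extension is a solution of degree $D$. Indeed an averaged polynomial vector field is a combination of fields $M^kF(t)$, by classical invariant theory, and this gives (\ref{SD}). An averaged square is an average of squares of polynomials in the eigenvalues, and this gives (\ref{pos}).

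Finally let $\|f\|^2=\int f^2e^{-NV}dx$. Appendix B shows that polynomials of one variable and of degree at most $2N$ satisfy
\begin{equation}\label{onevar}
\|xf\|\le B\|f\|,\qquad \sup_{\mathbb R}f^2e^{-NV}\le N^B\|f\|^2.
\end{equation}
It also shows that polynomials $f(x_1,\dots,x_N)$ of degree at most $d$, where $1\le d\le N$, satisfy
\begin{equation}\label{strict}
\langle f^2\rangle\ge N^{-Bd}|f|_1^2,
\end{equation}
where $|f|_1$ is the sum of the absolute values of the coefficients.

\section{The Tilted Double Well}

Brower, Deo, Jain and Tan \cite{BDJT} obtained symmetry breaking solutions of the recursion relations for orthogonal polynomials by changing the initial conditions. We use the same freedom, and check that positivity survives up to a degree of order $N$.

The function $\phi$ is continuous, harmonic off $S$ and zero on $S$. By the minimum principle, the component of $\{\phi<0\}$ containing the origin is unbounded. On a large circle, $\{\phi<0\}$ consists of $\nu+1$ arcs around the rays $z^{\nu+1}>0$. Hence there is a path $\gamma$ from $0$ to infinity, ending along such a ray, on which $\phi(z)\le-c(1+|z|)$. For fixed $h>0$ define, on real polynomials,
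\begin{equation}
\lambda(f)=\int_{\mathbb R}fw_h\,dx-(e^h-1)\re\int_\gamma fe^{-NV}dz,\qquad w_h=e^{-NV+h1_{x>0}}.
\end{equation}
The boundary terms at the origin cancel, so $\lambda(f'-NV'f)=0$.

Let $\deg f\le n=\lfloor(1+\delta)N\rfloor$. The maximum principle for $|f|^2e^{-2nU}$ outside $S$, together with (\ref{onevar}), gives
\[
|f(z)^2e^{-NV(z)}|\le N^B\|f\|^2\exp\big(N\phi(z)+B\delta N\log(2+|z|)\big).
\]
We fix $\delta$ small. Then $|\int_\gamma fge^{-NV}dz|\le e^{-cN}\|f\|\|g\|$ for $f,g$ of degree at most $n$, and $\lambda$ is positive definite on these polynomials for large $N$. Gauss quadrature gives a positive measure $\tilde\lambda$, with $n$ atoms, which agrees with $\lambda$ up to degree $2n-1$.

Let $L$ be the average for the eigenvalue law proportional to $\Delta^2\tilde\lambda^{\otimes N}$. In each variable $\Delta^2$ has degree $2N-2$. On polynomials of degree at most $2(n-N)$ we may therefore compute $L$ with $\lambda$ in place of $\tilde\lambda$. By (\ref{total}), $L$ is a solution of that degree.

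Now $L[t_1]$ is the trace of $(\lambda(f_if_j))^{-1}(\lambda(xf_if_j))$, for any basis $f_i$ of the polynomials of degree less than $N$. Taking a basis orthonormal for $w_h$, we see that it differs by $o(1)$ from the mean of $t_1$ for the weight $w_h$. For this mean we use the known two-cut asymptotics \cite{P,S,BG}. If $N_+$ is the number of positive eigenvalues, then for fixed real $t,h$
\[
\log\big\langle e^{t\Tr M+h(N_+-N/2)}\big\rangle=\alpha_1t^2+\log\frac{\Theta(h+\Omega t)}{\Theta(0)}+o(1),
\]
where $\Theta(x)=\sum_{k\in\mathbb Z+N/2}e^{-\alpha_2k^2+xk}$ and $\alpha_1,\alpha_2>0$ depend on $a,b$. By convexity in $t$, the mean is at least $\log\Theta(h)-\log\Theta(h-\Omega)-\alpha_1+o(1)$. This is arbitrarily large for large $h$, since $\log\Theta(x)=x^2/4\alpha_2+O(1)$. Finally $L[t_1^2]\ge L[t_1]^2$, and averaging $L$ with its mirror image does not change $L[t_1^2]$. This proves Theorem 1.

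\section{Fractional Fillings}

Fix a real number $s$. We construct a random positive measure $\rho$, of mass $N/2\pm s$ in the two wells, which satisfies the loop equations up to exponentially small errors. It consists of mobile unit charges and of fixed charges. In each well one fixed charge is fractional, and the others will give positivity in section 5. A fixed charge does not respond to the force on it, so its field must be modified before it can be used.

\subsection*{The fixed charges}

Take closed intervals $[a,b]\subset J_+\subset I_+\subset(0,\infty)$, each in the interior of the next, with $P\neq0$ on $I_+$. Let $J_-,I_-$ be their mirror images. Let $\cR_\pm=I_\pm+i[-\eta,\eta]$, with boundary $\Gamma_\pm$. We drop the subscript for the union over the two wells.

Put $r=(b-a)/8$, and call $z$ \emph{central} if $\re z$ is within $2r$ of $\pm(a+b)/2$. Since $\bar\rho>0$ inside the cuts, there is $\tau\in(0,1)$ such that
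\begin{equation}\label{lens}
\phi(z)\ge20\tau|\im z|
\end{equation}
for central $z$ near the real axis. Choose $\kappa$ with $\kappa r^2\ge3+\max_{I+i[-1,1]}|\phi|$. Then choose $\eta\le\min(1,\tau/2\kappa)$ so small that $P\neq0$ on $\cR$ and (\ref{lens}) holds at the central points of $\cR$. Put $c_1=\tau\eta/2$ and
\[
p(z)=N(\tau z+i\kappa z^2),\qquad q(z)=e^{ip(z)}.
\]
For $z=x+iy$ we have
\begin{equation}\label{q}
|q(z)|\le e^{N(2\tau|y|-\kappa x^2)}\quad(|y|\le\eta),\qquad
|q(z)|\le e^{-N(\tau y/2+\kappa x^2)}\quad(0\le y\le\eta).
\end{equation}

Let $m$ be the odd integer in $[\epsilon N,\epsilon N+2)$. The small constant $\epsilon$ is chosen last and will depend only on $V$. The constants in $O(m)$ do not depend on $\epsilon$ or $s$. We take $N$ large in terms of $\epsilon$ and $s$, so that fixed powers of $N$ are absorbed in $e^{O(m)}$.

Let $\xi_j$, $|j|\le(m-1)/2$, be the zeros of the Hermite polynomial of degree $m$, in increasing order, so that $\xi_0=0$. They lie in $|\xi|<\sqrt{2m+1}$, they are at least $\pi/\sqrt{2m+1}$ apart, and
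\begin{equation}\label{St}
\sum_{i\ne j}\frac1{\xi_j-\xi_i}=\xi_j .
\end{equation}
Consider one well. Let $y_0=\pm(a+b)/2$ be its midpoint and let $\theta$ be the fractional part of $N/2\pm s$. The change of variable $z=y_0+r\xi/\sqrt{2m+1}$ sends the zeros to nodes $y_j$. The fixed charge of the well is
\begin{equation}\label{planted}
\theta\delta_{y_0}+\sum_{j\ne0}\delta_{y_j}.
\end{equation}
Let $\rho_1$ be the sum of these two measures and let $W_1(z)=\int d\rho_1(x)/(z-x)$. We seek a holomorphic function $H$ for which $-H'/H$ imitates $W_1$ on the upper half of $\Gamma$. It will be a product of two factors for each well.

\medskip
(i) \emph{The unit charges.} Let $l_j$ be the Lagrange polynomials of the zeros, and put $\beta_j(z)=e^{\xi_j^2-\xi^2}l_j(\xi)^2$. By (\ref{St}), $\beta_j(y_i)=\delta_{ij}$ and $\beta_j'(y_i)=0$. So $\sum_je^{\xi_j^2}l_j^2$ is the Hermite interpolant of $e^{\xi^2}$, a function whose even derivatives are positive. This gives the inequality $\sum_j\beta_j\le1$ on $\mathbb R$, due to Egerv\'ary and Tur\'an \cite{ET}. The polynomial $e^{\xi_j^2}l_j^2$ is then at most $e^{2m+1}$ on $[y_0-r,y_0+r]$. Hence $\beta_j$ and its first two derivatives are at most $e^{O(m)}$ on $\cR$. The first factor is the entire function
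\begin{equation}
\frac{1-Q(z)}{\prod_{j\ne0}(z-y_j)},\qquad Q(z)=\sum_{j\ne0}\beta_j(z)q(z-y_j).
\end{equation}

Let $x\in I$ be at distance $t$ from $\{y_j:j\ne0\}$. Then $|Q(x)|\le e^{-\kappa Nt^2}$. On the upper half of $\Gamma$ we have $|Q|\le e^{-c_1N+O(m)}$. By the maximum principle, $|Q|<1$ in the closed upper half of $\cR$, except at these nodes, where $Q=1$ and $Q'=i\tau N$. So the factor has no zero in that region.

Its modulus is $e^{O(m)}$, from above and below, on the boundary of the region. On $\Gamma$ this is clear. On $I$, the separation of the nodes and Stirling's formula give $\prod_{j\neq 0}|x-y_j|=te^{O(m)}$. Also $|1-Q(x)|=te^{O(m)}$. Here the upper bound follows from the bound on $Q'$. The lower bound follows from Taylor's formula if $t\max_I|Q''|\le1$, and from $|Q|\le e^{-\kappa Nt^2}$ otherwise.

\medskip
(ii) \emph{The fractional charge.} If $\theta=0$ the second factor is $1$. Otherwise it is
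\begin{equation}
h(z)=\big(\tau+i\kappa(z-y_0)\big)^\theta\,Y\big(p(z-y_0)\big),\qquad Y(p)=\int_0^1t^{\theta-1}e^{ipt}dt.
\end{equation}
It is holomorphic near $\cR$, where the first bracket has positive real part. For $\im p\ge0$ the function $t^{\theta-1}e^{-t\im p}$ is positive and strictly decreasing. Thus $\im Y$ has the sign of $\re p$, and $Y>0$ if $\re p=0$. At infinity in this half-plane, $|Y|$ is asymptotic to a positive multiple of $|p|^{-\theta}$. By (\ref{q}), $|h|$ therefore lies between two powers of $N$ in the closed upper half of $\cR$. On all of $\cR$, the identity $pY'+\theta Y=e^{ip}$ and the definition of $Y$ give
\[
(z-y_0)h'+\theta h=O(|q(z-y_0)|),\qquad h=O(1+|q(z-y_0)|).
\]

\medskip
Let $H$ be the product of the four factors. Put $H^*(z)=\overline{H(\bar z)}$ and
\[
\cW=\frac{H'H^*-H{H^*}'}{2\pi i}=\frac{(H'+W_1H)H^*-H(H'+W_1H)^*}{2\pi i}.
\]
Let $\chi(z)$ be the maximum of $|q(z-y_j)|$ over all nodes of both wells. On $\Gamma$ and at the non-central points of $I$, the product rule gives
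\[
|H|\le e^{O(m)}(1+\chi)^4,\qquad |H'+W_1H|\le e^{O(m)}\chi(1+\chi)^3.
\]
By (\ref{q}), $\chi\le e^{2\tau\eta N}$ on $\cR$. Moreover $\chi\le e^{-c_1N}$ on the upper half of $\Gamma$, and $\chi\le e^{-N(1+|\phi|)}$ at non-central points. With (\ref{lens}) we obtain
\begin{align}
|H'/H+W_1|&\le e^{-c_1N+O(m)}&&\text{on the upper half of }\Gamma,\label{H1}\\
|\cW|&\le e^{N(\phi-c_1)+O(m)}&&\text{on }\Gamma.\label{H2}
\end{align}
Both bounds also hold at the non-central points of $I$.

\subsection*{The gas}

Place $n_\pm=\lfloor N/2\pm s\rfloor-m+1$ mobile charges in $J_\pm$, with joint density proportional to
\begin{equation}
\Delta(x)^2\prod_iw(x_i),\qquad w=\frac{e^{-NV}}{HH^*}.
\end{equation}
Write $\E$ for their average. Put $\rho=\rho_1+\sum_i\delta_{x_i}$, $\Pi(z)=\prod_i(z-x_i)$ and $W=W_1+\Pi'/\Pi$. Then $\rho(J_\pm)=N/2\pm s$. Let $\Gamma'$ be a contour around $\cR_+$ and $\cR_-$ with no zero of $P$ on or inside it.

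We use the standard large deviation bound \cite{BAG,BG}. For $n=n_++n_-$ charges in $J_\pm$, with weight $e^{-nV}$ and $n_\pm/n\to1/2$, the empirical measure leaves a given weak neighbourhood of $\bar\rho$ with probability exponentially small in $n^2$. Our law has density $e^{O(mN)}$ relative to that one. Hence, given $\delta>0$, for small enough $\epsilon$ the following hold outside an event whose probability is exponentially small in $N^2$:
\begin{itemize}
\item[(a)] $\log|\Pi|^2\ge N(2U-\delta)$ on $\Gamma$, and $|W-NG|\le\delta N$ on $\Gamma'$;
\item[(b)] $\log\Pi^2\le N(2U+\delta)$ on $J$;
\item[(c)] the mean of $\log\Pi^2-2NU$ over either cut, for Lebesgue measure, is at least $-\delta N$.
\end{itemize}
For (a) and (c) the test functions are continuous. For (b) one truncates the logarithm from below and uses the continuity of $U$. We may also require (b) and (c) for the polynomials $\Pi_i=\Pi/(z-x_i)$. We call this the good event.

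The density of $x_i$ at $y$ is $\E\big[w(y)\Pi_i(y)^2/\int_{J_\pm}w\Pi_i^2\big]$. By Jensen's inequality in the denominator, the ratio is at most $e^{N(\phi(y)+2\delta)+O(m)}$ on the good event, and at most $e^{BN}$ always. For small $\delta$ and $\epsilon$, this density is therefore at most $e^{-cN}$ near the end points of $J$.

Let $\psi,f_1,\dots,f_k$, with $k\le N$, be holomorphic near $\cR$, and bounded by $1$ on $\cR$ together with their first derivatives. Write $\rho(f)=\int f\,d\rho$ and put
\begin{gather*}
F=\prod_j\rho(f_j),\qquad F'(z)=\sum_jf_j'(z)\prod_{l\ne j}\rho(f_l),\\
\cS_\psi=\iint\frac{\psi(x)-\psi(y)}{x-y}\,d\rho(x)d\rho(y)-N\rho(\psi V').
\end{gather*}
We claim that, with $c_2>0$ depending only on $V$,
\begin{equation}\label{approx}
\big|\E[\cS_\psi F+\rho(\psi F')]\big|\le e^{-c_2N}(N+2)^k .
\end{equation}

The quantity to be averaged is $\oint_\Gamma\psi\,[(W^2-NV'W)F+WF']\,dz/2\pi i$. By (\ref{H1}) we may replace $W_1$ by $-H'/H$ on the upper half of $\Gamma$, and by $-{H^*}'/H^*$ on the lower half. We then collapse both halves onto $I$. With $\rho_0=\cW/HH^*$ the result is $T_1+T_2$, where
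\begin{align*}
T_1&=\sum_i\Big\{\psi'(x_i)F+\psi(x_i)\Big[\Big(\sum_{j\ne i}\frac2{x_i-x_j}+\frac{w'}w(x_i)\Big)F+F'(x_i)\Big]\Big\},\\
T_2&=\mathrm{p.v.}\!\int_I\psi\rho_0\Big[\Big(2\frac{\Pi'}{\Pi}+\frac{w'}w\Big)F+F'\Big]dy .
\end{align*}
Integration by parts reduces $\E T_1$ to boundary terms, which are exponentially small. On $I\setminus J$, $\rho_0$ is exponentially small by (\ref{H2}), and $w'/w=O(N)$ by (\ref{H1}). Also $\E\int_{I\setminus J}|\Pi'/\Pi|=O(N)$, by the density bound. There remain the parts $T_2^\pm$ of $T_2$ over $J_\pm$. We treat $T_2^+$, the other being the same.

Add one more charge $x_0\in J_+$ and consider
\begin{equation}
\Phi(z)=\frac{\psi(z)\,e^{NV(z)}\cW(z)}{(z-x_0)^2\,\Pi(z)^2}\prod_j\big(\rho(f_j)+f_j(x_0)-f_j(z)\big).
\end{equation}
Its only poles in $\cR_+$ are at the $n_++1$ mobile charges in $J_+$. Since $e^{NV}\cW=\rho_0/w$, we have at the point $x_0$
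\[
w\,\Pi^2\operatorname{Res}_{x_0}\Phi=(\psi\rho_0)'F-\psi\rho_0\Big[\Big(2\frac{\Pi'}{\Pi}+\frac{w'}w\Big)F+F'\Big].
\]
The function $\Phi$ is symmetric in these $n_++1$ charges. So is the law of the gas multiplied by $w(x_0)\Pi(x_0)^2dx_0$. All the residues therefore have the same integral, in the principal value sense, and
\begin{equation}
\E T_2^+=[\psi\rho_0]_{\partial J_+}\,\E F-\frac1{n_++1}\,\E\int_{J_+}dx_0\,w(x_0)\Pi(x_0)^2\oint_{\Gamma_+}\Phi(z)\frac{dz}{2\pi i}.
\end{equation}
The first term is exponentially small. On the good event, (a), (b) and (\ref{H2}) give
\[
w(x_0)\Pi(x_0)^2\le e^{N(\ell+\delta)+O(m)},\qquad
|e^{NV}\cW/\Pi^2|\le e^{N(-\ell-c_1+\delta)+O(m)}\quad\text{on }\Gamma.
\]
For small $\delta$ and $\epsilon$ the product is at most $e^{-c_1N/2}$. Off the good event it is at most $e^{BN}$, which contributes negligibly. This proves (\ref{approx}).

\subsection*{The correlator}

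We now use the loop equation argument of refs.~\cite{Jo,BG}. Put $u=W-NG$, and write $\cS(z)$ for $\cS_\psi$ with $\psi(x)=1/(z-x)$. Then
\[
P\sqrt\sigma\,u=f+\text{polynomial},\qquad f=(u^2-\cS)/N.
\]
The function $\sqrt\sigma\,u$ is bounded at infinity, and $u$ has period $s$. Cauchy's formula gives
\begin{equation}\label{K}
u=\cK f+s\omega,\qquad \cK f(z)=\frac1{\sqrt{\sigma(z)}}\Big[\oint_\Gamma\frac{f(x)}{P(x)(z-x)}\frac{dx}{2\pi i}+\text{const}\Big],
\end{equation}
where the constant is chosen so that $\cK f$ has period zero.

Let $\|f\|_*=\sup_{\Gamma'}(\E|f|^4)^{1/4}$. For $z\in\Gamma'$, move $\Gamma$ slightly beyond $\Gamma'$, picking up the residue at $z$. The maximum principle outside $\Gamma'$ then gives $\|\cK f\|_*\le B\|f\|_*$. Apply (\ref{approx}), extended by linearity, to $F=\overline{\cS(z)}$ and then to $F=\cS(z)\overline{\cS(z)}{}^2$. This gives $\E|\cS|^2=O(N^2)$ and then $\E|\cS|^4=O(N^4)$. By (a), $\|u\|_*\le B\delta\|u\|_*+O(1)$. We fix $\delta$ small enough for this and the earlier requirements, and then fix $\epsilon$. Thus $\|u\|_*=O(1)$. In particular $\E\rho/N\to\bar\rho$ weakly.

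Now take $F=1$ and $F=u(\zeta)$ in (\ref{approx}). Uniformly on $\Gamma'$,
\[
\E f(z)\to0,\qquad \E[f(z)u(\zeta)]\to g_\zeta(z)=\int\frac{\bar\rho(x)\,dx}{(z-x)(\zeta-x)^2}.
\]
Hence $\E u\to s\omega$, and the covariance of $u(z)$ and $u(\zeta)$ tends to $\cK g_\zeta(z)$. Up to a function holomorphic in $\cR$, $g_\zeta(x)$ equals $-P(x)\sqrt{\sigma(x)}/2(x-\zeta)^2$. Evaluating (\ref{K}) by residues,
\[
\sqrt{\sigma(z)}\sqrt{\sigma(\zeta)}\,\cK g_\zeta(z)=\frac{\sigma(\zeta)+\frac12(z-\zeta)\sigma'(\zeta)-\sqrt{\sigma(z)}\sqrt{\sigma(\zeta)}}{2(z-\zeta)^2}+(\text{function of }\zeta).
\]
The polynomial part of the numerator is $(z\zeta-a^2)(z\zeta-b^2)-\zeta^2(z-\zeta)^2$. As in ref.~\cite{BD}, symmetry in $z$ and $\zeta$ now forces the form (\ref{GC}). The coefficient of $\zeta^{-2}$ in $G_C$ at infinity is $\frac12[(z^2+C)/\sqrt{\sigma(z)}-1]$, and its period must vanish. By (\ref{C0}) this means $C=C_0$. We have found
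\begin{equation}\label{limit}
\E u(z)\to s\omega(z),\qquad \E[u(z)u(\zeta)]\to G_{C_0}(z,\zeta)+s^2\omega(z)\omega(\zeta).
\end{equation}
We have also found that $G_{C_0}(\cdot,\zeta)$ has period zero.

\section{Positivity, Exact Solutions}

Let $D=\lfloor cN/\log N\rfloor$ with $c$ small, and let $d=\lfloor D/2\rfloor$. A symmetric polynomial $F$ of degree at most $D$ is a unique polynomial in $t_1,\dots,t_D$. We define $F(\rho)$ by the substitution $t_k=\int x^kd\rho$, and put $L^0[F]=\E F(\rho)$. We first show that, for every position of the mobile charges,
\begin{equation}\label{pointwise}
(\Sym f^2)(\rho)\ge0\qquad(\deg f\le d).
\end{equation}
The reduction to $d$ variables used for this is a known device \cite{RSST,Po}.

For a finitely supported measure $\mu=\sum_j\mu_j\delta_{z_j}$, define a signed measure $\mu^{[k]}$ on $k$-tuples. A tuple in which each $z_j$ occurs $k_j$ times has mass
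\[
\prod_j\mu_j(\mu_j-1)\cdots(\mu_j-k_j+1).
\]
For a sum of unit charges, this is the sum over ordered choices of $k$ distinct charges. Call $\mu$ \emph{$d$-positive} if $\int g^2d\mu^{[k]}\ge0$ for all $k\le d$ and all polynomials $g$ of total degree at most $d$.

By Vandermonde's identity, $(\mu+\mu')^{[k]}$ is a sum of products $\mu^{[j]}\otimes\mu'^{[k-j]}$, one for each subset of the variables. Tensor products of non-negative quadratic forms are non-negative, so sums of $d$-positive measures are $d$-positive. A unit charge is $d$-positive. Appendix A shows that (\ref{planted}) is $d$-positive when $d\log m$ is at most a small multiple of $m$. Hence $\rho$ is $d$-positive.

Suppose first that $f$ is symmetric in $x_{d+1},\dots,x_N$. Then $f=g(x_1,\dots,x_d;t_1,\dots,t_d)$, and
\[
(\Sym f^2)(\rho)=\frac{(N-d)!}{N!}\int g\big(y;t(\rho)\big)^2\,d\rho^{[d]}(y)\ge0.
\]
To see the equality, use inclusion--exclusion to write the sum of a monomial over distinct indices as a universal polynomial in $t_0,t_1,\dots$. For measures with integer masses this polynomial equals the integral against $\mu^{[d]}$. Both sides are polynomials in the masses, so they agree for real masses too.

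For general $f$, consider the quadratic form $(\Sym f^2)(\rho)$ in the monomial basis. The orthogonal projection on its negative eigenspaces commutes with permutations. A monomial is symmetric in some $N-d$ variables, and so is its projection. By the previous paragraph that projection vanishes. This proves (\ref{pointwise}).

Next we remove the errors. By (\ref{approx}), $|L^0[\cL_kF]|\le e^{-c_2N}N^{BD}$ for monomials $F$ in the $t_j$ with $k+\nu+\deg F\le D$. Write $\cL_k=-Nv_\nu t_{k+\nu}+\cL_k'$, where $\cL'_k$ raises the degree by less than $k+\nu$. Define $L^1$ by induction on the degree, as in the reduction of ref.~\cite{Ey}. On monomials in $t_1,\dots,t_{\nu-1}$, let $L^1=L^0$. For any other monomial choose one factorisation $t_{k+\nu}F$ and impose $L^1[\cL_kF]=0$. The commutation relations give
\[
Nv_\nu\big[\cL_k(t_{l+\nu}F)-\cL_l(t_{k+\nu}F)\big]=\cL_k\cL_l'F-\cL_l\cL_k'F-(l-k)\cL_{k+l-1}F.
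\]
The right side consists of loop equations of lower degree. By induction the choice of factorisation is immaterial, and $L^1$ satisfies all the equations in (\ref{inv}). Each step multiplies the errors by at most $N^B$, so $|L^1-L^0|\le e^{-c_2N}N^{BD}$ on monomials.

If a monomial in the $x_i$ involves $k\le D$ variables, the absolute coefficients of its symmetrisation, written in the $t_j$, sum to at most $k!(N-k)!/N!\le1$. With (\ref{pointwise}) this gives
\[
L^1[\Sym f^2]\ge-e^{-c_2N}N^{BD}|f|_1^2 .
\]
By (\ref{strict}), for small $c$ the functional
\begin{equation}
L^{(s)}=(1-e^{-c_2N/2})L^1+e^{-c_2N/2}\langle\cdot\rangle
\end{equation}
satisfies all of (\ref{inv}). It is an exact solution of degree $D$, and $c$ does not depend on $s$. On fixed products of traces it is exponentially close to $L^0$.

The mirror image of $L^{(s)}$ obeys (\ref{limit}) with $-s$ in place of $s$. The average of the two is symmetric, and its constant is
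\begin{equation}\label{Cs}
C=C_0+2\Omega^2s^2 .
\end{equation}
Conversely, for any sequence of solutions the right side of (\ref{hasC}) is non-negative when $f=g$ is real. By Runge's theorem we may let $f$ tend to $1$ near the right cut and to $0$ near the left one. Since $G_{C_0}$ has period zero, we get $(C-C_0)/2\Omega^2\ge0$. This proves Theorem 2.

\medskip
We add three remarks.

(i) The involution $x\to ab/x$ preserves $dx/\sqrt{|\sigma|}$ on $[a,b]$, so (\ref{C0}) gives $C_0<-ab$. The constant of ref.~\cite{AA}, as identified in ref.~\cite{BD}, is $\frac12[(a+b)^2E(k)/K(k)-a^2-b^2]$ with $k=2\sqrt{ab}/(a+b)$. It lies between $-ab$ and $ab$, because $1-k^2<E/K<1$. All three values compared in ref.~\cite{BD} thus belong to exact positive symmetric solutions, for either parity of $N$.

(ii) For odd $N$, integer fillings have $|s|\ge1/2$, and (\ref{Cs}) then gives only $C\ge C_0+\Omega^2/2$. The fractional charges supply the rest of the half-line.

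(iii) For large odd $N$, $L^{(0)}$ is not the average over any random Hermitian matrix of size $N$. Take a polynomial $f$ of degree $O(\log N)$ with $|f-\operatorname{sgn}|\le N^{-2}$ on $J$. A real number $y$ is within $|y^2-1|$ of $\pm1$, and a sum of $N$ signs has modulus at least one. So every Hermitian matrix of odd size $N$ satisfies
\[
(\Tr f(M))^2+N\Tr\big(f(M)^2-1\big)^2\ge\tfrac12 .
\]
At $\rho$, with $s=0$, the left side is $O(N^{-2})$. The same is true of its value under $L^{(0)}$, since the coefficients of $f$ and the true moments involved are bounded by powers of $N$.

\section{Orthogonal Polynomials, Linear Degree}

Let $L$ be any solution of degree $D=\Lambda N$, where $\Lambda$ is a large integer. The constants $B,c$ will not depend on $\Lambda$. Let $\pi_n$ be the monic orthogonal polynomials for $e^{-NV}$. They satisfy $x\pi_N=\pi_{N+1}+R_N\pi_{N-1}$, and $\langle t_1^2\rangle=R_N$ \cite[eq.~(3.15)]{BDJT}. For a polynomial $f$, consider its divided difference at the eigenvalues,
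\begin{equation}\label{HG}
[f]=\sum_i\frac{f(x_i)}{\prod_{j\ne i}(x_i-x_j)}=\frac1{(N-1)!}\int f^{(N-1)}(v^*Mv)\,dv.
\end{equation}
Here $v$ is uniform on the complex unit sphere, and the second equality is the Hermite--Genocchi formula. Since $[\pi_{N-1}]=1$ and $[\pi_N]=t_1$,
\begin{equation}\label{id}
t_1^2-R_N=t_1[\pi_N]-[x\pi_N]+[\pi_{N+1}].
\end{equation}
We shall approximate the right side by a combination of loop equations.

Let $A=\partial_x-NV'(x)$, and let $g$ be a polynomial of degree at most $n=\lfloor D/4\rfloor$. We claim that
\begin{equation}\label{kill}
L\big[\,[A^Ng]\,\big]=0,\qquad L\big[\,t_1[A^Ng]-[xA^Ng]\,\big]=0.
\end{equation}
Up to a constant, both polynomials have the form $\Delta^{-1}\operatorname{Alt}\big(u\cdot(A^Ng)(x_N)\big)$, where $\operatorname{Alt}$ antisymmetrises. In the first case $u=\Delta(x_1,\dots,x_{N-1})$. In the second, $u$ has the extra factor $x_1+\dots+x_{N-1}$.

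Let $A_i$ be $A$ acting on $x_i$, and let $e_k$ be the elementary symmetric polynomials. From $\prod_i(A_N-A_i)=0$ we get
\[
A_N^N=\sum_{k=1}^N(-1)^{k-1}e_k(A_1,\dots,A_N)A_N^{N-k}.
\]
Our polynomials are therefore sums of terms $\Delta^{-1}e_k(A_1,\dots,A_N)(\Delta F_k)$ with $k\ge1$, where $F_k$ is symmetric of degree at most $n+(N-k)\nu$.

Harish-Chandra's formula \cite{HC} states that on invariant functions the matrix differential operator $e_k(\partial_M)$ acts as $\Delta^{-1}e_k(\partial_1,\dots,\partial_N)\Delta$. So each term equals $e^{N\Tr V}e_k(\partial_M)(e^{-N\Tr V}F_k)$. This is a sum of the expressions in (\ref{SD}), of degree at most $n+N\nu\le D$, and (\ref{kill}) follows.

Next we use positivity. Let $y=(M^2)_{11}$, and let $\mathsf e$ be the projector on the first basis vector. For the vector field $y^k(\mathsf eM+M\mathsf e)/2$, eq.~(\ref{SD}) gives
\[
NL\big[y^k(MV'(M))_{11}\big]=L\big[Ny^k+ky^{k-1}(y+M_{11}^2)\big]\le(N+2k)L[y^k].
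\]
We have used that $y$ and $y-M_{11}^2$ are sums of squares. The polynomial $xV'(x)-x^2+B$ is non-negative, hence a sum of squares, and so is the $(1,1)$ element of its value at $M$. Therefore $L[y^{k+1}]\le R^2L[y^k]$ for $2k+\nu+1\le D$, where $R^2=B+\Lambda$. After a change of basis we obtain, for every unit vector $v$,
\[
L[(v^*Mv)^{2k}]\le R^{2k}\qquad(2k+\nu+1\le D).
\]
In particular $L[t_1^2]\le N^2R^2$. If $f$ has degree at most $k$ and $|f|\le1$ on $[-2R,2R]$, Chebyshev's growth bound gives $f(x)^2\le1+(x/R)^{2k}$ on $\mathbb R$. The difference is a sum of squares. Hence
\begin{equation}\label{sup}
L[f(v^*Mv)^2]\le2\max_{[-2R,2R]}f^2\qquad(2\deg f+\nu+1\le D).
\end{equation}

It remains to choose $g$. For $\pi=\pi_N$ or $\pi_{N+1}$, the entire function
\[
g_*(z)=\frac{e^{NV(z)}}{(N-1)!}\int_{\pm\infty}^z(z-x)^{N-1}\pi(x)e^{-NV(x)}dx
\]
satisfies $A^Ng_*=\pi$. By orthogonality the two signs give the same function. We integrate horizontally, away from the imaginary axis. In the strip $|\im z|\le2$ we then have $\re V(x)-\re V(z)\ge|x-z|-B$. The zeros of $\pi$ are bounded, by (\ref{onevar}). It follows that $|g_*|\le R^{BN}/N!$ in the ellipse with foci $\pm4R$ and semi-minor axis $2$.

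Let $g$ be the Chebyshev expansion of $g_*$ on $[-4R,4R]$, truncated at degree $n$. In the confocal ellipse with semi-minor axis $1$,
\[
|g_*-g|\le R^{BN}e^{-cn/R}/N!\,.
\]
This ellipse contains the $\frac12$-neighbourhood of $[-2R,2R]$. Apply $A$ to the difference $N$ times, shrinking the neighbourhood by $1/4N$ each time. By Cauchy's estimate each step costs a factor $BNR^\nu$. So the polynomial $\varepsilon=\pi-A^Ng$ is at most $R^{BN}e^{-cn/R}$ in the $\frac14$-neighbourhood.

One more use of Cauchy's estimate bounds $\varepsilon^{(N-1)}/(N-1)!$ and $(x\varepsilon)^{(N-1)}/(N-1)!$ on $[-2R,2R]$ by
\[
\exp\big(N(B\log\Lambda-c\sqrt\Lambda)\big)\le e^{-2N},
\]
once $\Lambda$ is large. Their degrees are at most $n+N\nu+1$, so (\ref{sup}) applies. By (\ref{kill}) we may replace each $\pi$ in (\ref{id}) by its $\varepsilon$ when applying $L$. Then (\ref{HG}), (\ref{sup}) and the Cauchy--Schwarz inequality give $|L[t_1^2]-R_N|\le BNRe^{-2N}$. This proves Theorem 3.

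\section{Conclusion}

For a regular symmetric double well, the free constant of ref.~\cite{BD} persists far beyond the leading order in $N$. It survives the exact finite $N$ loop equations, the $Z_2$ symmetry and the positivity of all squares up to degree $cN/\log N$. In that range the allowed constants are exactly those with $C\ge C_0$, whatever the parity of $N$. The degree needed to determine $\langle(\Tr M)^2\rangle$ is of order $N$. In particular, no bootstrap of fixed degree determines this correlator uniformly in $N$.

The degree at which the allowed constants first depend on the parity lies between $cN/\log N$ and $\Lambda N$. We have not closed this logarithmic gap. The logarithm enters our proof twice, in Appendix A and in the passage from approximate to exact solutions.

\appendix
\section{Hermite Zeros with One Fractional Charge}

We show that $\mu=\theta\delta_0+\sum_{j\ne0}\delta_{\xi_j}$ is $d$-positive for $0<\theta<1$, provided that $d\log m$ is at most a small absolute multiple of $m$. The property is unchanged by affine maps, and the case $\theta=0$ is trivial.

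Consider functions on the $m!$ orderings $(y_1,\dots,y_m)$ of the zeros, with the $\ell^2$ norm $\|\cdot\|_2$. Let $s_{ij}$ exchange the coordinates $y_i,y_j$, and let $P_{ij}$ exchange the values $\xi_i,\xi_j$. The exchange operator of Polychronakos and Frahm \cite{Pol,Fr} is
\[
\mathcal D=\sum_{i<j}\frac{1-P_{ij}}{(\xi_i-\xi_j)^2}=\sum_{i<j}\frac{1-s_{ij}}{(y_i-y_j)^2}.
\]
By (\ref{St}), on the restriction of a polynomial $g$ it acts as
\[
\mathcal Dg=\sum_iy_i\partial_ig-\sum_{i<j}\Big[\frac{\partial_ig-\partial_jg}{y_i-y_j}-\frac{g-s_{ij}g}{(y_i-y_j)^2}\Big].
\]
Each bracket is a polynomial of lower degree. So $\mathcal D$ preserves the restrictions of polynomials of degree at most $d$, and its eigenvalues there lie in $\{0,\dots,d\}$. Since $\mathcal D$ is symmetric,
\begin{equation}\label{dir}
\sum_{i<j}\frac{\|g-P_{ij}g\|_2^2}{(\xi_i-\xi_j)^2}\le2d\,\|g\|_2^2\qquad(\deg g\le d).
\end{equation}

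Let $g$ depend only on the first $k\le d$ coordinates, with $\|g\|_2=1$. Let $a_j$ be the norm of its restriction to the orderings in which $\xi_j$ is among those coordinates. Then $\sum a_j^2=k$ and $|a_i-a_j|\le\|g-P_{ij}g\|_2$. By Sturm comparison, consecutive zeros with indices in $[0,m/4]$ are at most $\pi/\sqrt m$ apart. So (\ref{dir}) gives
\[
\sum_{0\le i<j\le m/4}\frac{(a_i-a_j)^2}{(i-j)^2}\le\frac{2\pi^2d}m .
\]
Average the $a_j$ over the blocks $\{0\},\{1\},\{2,3\},\{4,\dots,7\},\dots$ contained in $[0,m/4]$. The squared difference of two consecutive averages is at most $8$ times the part of this sum which joins the two blocks. The last block has at least $m/16$ elements. By Cauchy--Schwarz,
\[
a_0\le4\sqrt{d/m}+4\pi\sqrt{d\log_2m/m}\le1/\sqrt2 .
\]

Now let $g$ be any polynomial of degree at most $d$ in $k\le d$ variables. Let $A_j$ be the sum of $g^2$ over the $k$-tuples of zeros in which $0$ occurs exactly $j$ times and the other entries are distinct. The inequality $a_0^2\le1/2$ says that $A_1\le A_0$. Apply it to $g$ with $j$ of its variables set to zero, and sum over the choice of these variables. This gives $(j+1)A_{j+1}\le A_j$, hence $A_j\le A_0/j!$. Therefore
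\[
\int g^2d\mu^{[k]}=\sum_j j!\binom\theta jA_j\ge A_0\Big(1-\sum_{j\ge1}\Big|\binom\theta j\Big|\Big)=0 .
\]

\section{Polynomial Estimates}

Expansion in Legendre polynomials on $[-1,1]$ gives $|f(x)|\le(B|x|)^{3N}\|f\|$ for $|x|\ge1$ and $\deg f\le3N$. Hence, for some $R_0$, the region $|x|>R_0$ carries at most a fraction $e^{-N}$ of $\|f\|^2$. Applied to $xf$ and $V'f$, this gives $\|xf\|+\|V'f\|\le B\|f\|$ for $\deg f\le2N$.

In the orthonormal polynomial basis, $d/dx$ is strictly triangular. By integration by parts its non-zero entries are entries of $NV'$. Thus $\|f'\|\le BN^2\|f\|$, and $h=fe^{-NV/2}$ satisfies $\|h'\|_{L^2}\le BN^2\|f\|$. Since $\sup h^2\le\|h\|_{L^2}\|h'\|_{L^2}$, we obtain (\ref{onevar}).

Given the other eigenvalues, $x_1$ has a density proportional to $\Pi^2e^{-NV}$, where now $\Pi=\prod_{j>1}(x-x_j)$. For $f$ of degree at most $N$, write
\[
f'\Pi=(f\Pi)'-\sum_{j>1}\frac{f\Pi}{x-x_j}.
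\]
The function $h=f\Pi e^{-NV/2}$ vanishes at each $x_j$, so Hardy's inequality gives $\|h/(x-x_j)\|_{L^2}\le2\|h'\|_{L^2}$. Hence $\|f'\Pi\|\le BN^3\|f\Pi\|$, uniformly in the $x_j$. Iterating, we get $\langle(\partial^\alpha f)^2\rangle\le N^{B|\alpha|}\langle f^2\rangle$ for polynomials of degree at most $d\le N$ in all the eigenvalues.

At any $x\in[-R_0,R_0]^N$, Taylor's formula gives $|f|_1\le(1+R_0)^d\sum_\alpha|\partial^\alpha f(x)|$, with at most $(N+1)^d$ terms. This cube has probability at least $1-Ne^{-N}$. Averaging over it proves (\ref{strict}).

\end{document}
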